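# Small Indistinguishable ABoxes for Controlled Query Evaluation under Epistemic Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

In Controlled Query Evaluation under epistemic dependencies, the answers that the intersection of the optimal censors gives to finitely many queries could always have come from an ABox that satisfies the policy. That ABox depends on the queries and may be huge. We ask for which policies a single ABox of polynomial size explains all the answers. We consider DL-Lite_R TBoxes whose existentially generated roles have no super-roles, a class that includes DL-Lite_core. We prove that a single finite ABox exists for all data exactly when the policy is equivalent to one with forest-shaped bodies, and that deciding this is ExpTime-complete. For acyclic policies we obtain a decidable trichotomy: the ABox may fail to exist, or its worst-case size is 2^(n^Θ(1)) on data of size n, or it is computable in polynomial time. For arbitrary policies, intermediate growth rates occur and polynomial size is undecidable.

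## 1 Introduction

Controlled Query Evaluation (CQE) enforces a confidentiality policy by withholding some answers to queries. Cima et al. [2024] express policies as *epistemic dependencies* (EDs), and consider answering according to the intersection of all optimal censors. They prove that, for every finite set of queries, some ABox satisfying the policy yields the same answers as the real one.

In this guarantee the alternative ABox is chosen after the queries, and nothing bounds its size in terms of the real data. Both points matter. Let

link(x,y) = ∃z (pat(z,x) ∧ doc(z,y))

say that some session involves patient x and doctor y, and compare three policies:

- δ₁ = ∀x,y (K link(x,y) → K⊥)
- δ₂ = ∀x,y (K link(x,y) → K consent(x,y))
- δ₃ = K ∃x link(x,x) → K⊥

Under δ₁, one compliant ABox of polynomial size reproduces the answers to all queries. It can be published in place of the data. Under δ₂, such an ABox exists but may be exponentially large, and a user can exploit this. There is an ABox with about 10⁴ facts that always passes a randomized test of 101 queries, while every compliant ABox with at most 2³⁰ terms passes with probability at most 2⁻⁷⁰. Under δ₃, there may be no such ABox of any size. Yet all three policies are acyclic, so query answering under each is first-order rewritable.

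We therefore ask: *which policies admit a single indistinguishable ABox for all data, and how large must it be?* We call such an ABox a *cover*.

The closest earlier work is by Cuenca Grau et al. [2015], who implement optimal censors through finite views. They show that a triangle-shaped policy can prevent an optimal view from existing, that existence is undecidable for Datalog instances, and that guarded tree-shaped instances have views polynomial in the data. Cima et al. [2020] require one indistinguishable ABox for all queries. They work with denials and ground ABoxes, and observe that optimal CQ-censors can fail this requirement. Baader et al. [2020] compute optimal anonymizations of ABoxes with nulls under EL policies. These works do not classify policies by the size of their covers.

The role of trees in a *single* instance is to be expected from homomorphism duality [Nešetřil and Tardif, 2000], and we adapt standard tools from that area. Our contribution concerns *policies*, with the data universally quantified. For *plain* TBoxes (Section 2), we prove the following.

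- When a cover exists, its least size is between Ω(2^φ) and n^O(φ+1). Here n is the size of the data and φ is the size of the largest *fork*, a family of independent binary choices at one anonymous object (Section 4).
- Covers exist for all ABoxes iff the policy is equivalent to a forest policy, and deciding this is ExpTime-complete. Whether they have polynomial size is undecidable, and quasi-polynomial growth occurs (Section 5.1).
- For acyclic policies, the three behaviors above are the only ones, and one can decide which applies (Section 5.2).

| Policy | Covers always exist? | Growth, if they do | Polynomial growth? |
|---|---|---|---|
| Acyclic | in ExpTime | n^O(1) or 2^(n^Θ(1)) | decidable |
| Arbitrary | ExpTime-complete | also intermediate rates | undecidable |

*Table 1: Results for plain TBoxes. The lower bounds hold for the empty TBox.*

The longer proofs are in the appendix.

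## 2 Preliminaries

We identify ABoxes and Boolean conjunctive queries (BCQs) with finite sets of unary and binary atoms, and labeled nulls with variables. The size |X| is the number of atoms. BCQs are taken up to renaming of variables, and conjunction renames variables apart. We write X → Y, and say that X *maps to* Y, if there is a homomorphism fixing all constants. ABoxes and queries use only the predicates of the given TBox and policy.

The *multigraph* of a BCQ has its variables as vertices, and an edge for each role atom without constants. A BCQ is *connected* if it is a single ground atom, or if it has no ground atom and its multigraph is connected. Every BCQ is the conjunction of its connected components. A *tree* is a connected BCQ whose multigraph has no cycle, where loops and pairs of parallel edges count as cycles. Thus link(a,a) is a tree, but ∃x link(x,x) is not.

Let 𝒯 be a DL-Lite_R TBox [Calvanese et al., 2007]. A role or inverse role R is *generating* if ∃R is the right-hand side of a concept inclusion. We call 𝒯 *plain* if no generating role, nor its inverse, is the left-hand side of a role inclusion. TBoxes without role inclusions are plain, and so are TBoxes without generating roles.

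For X consistent with 𝒯, let Cons(X) be the set of BCQs entailed by 𝒯 ∪ X. These are the BCQs that map to the canonical model can(X). In this model the terms of X have depth 0, and an element e has a child eR for each generating role R such that e is entailed to belong to ∃R. The subtree rooted at eR depends only on R. If 𝒯 is plain, R(e,eR) is the only atom joining e and eR.

We often use *locality*: a consequence with j atoms follows from at most j atoms of X, and an inconsistency from at most two.

## 3 Framework

**Censors.** We recall the setting of Cima et al. [2024]. A policy 𝒫 is a finite set of EDs ∀x̄ (K q_b → K q_h), where the *body* q_b is a CQ with free variables x̄ and the *head* q_h is ⊥ or a CQ with free variables among x̄. An *instance* of an ED replaces x̄ by constants. A set X of BCQs, or an ABox, is *compliant* if it is consistent with 𝒯 and Cons(X) contains the head of every ED instance whose body it contains.

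A CQE instance is a triple ℰ = ⟨𝒯,𝒜,𝒫⟩ with 𝒜 consistent with 𝒯. A *censor* is a compliant subset of Cons(𝒜), and it is *optimal* if it is maximal. Every censor extends to an optimal one, and optimal censors are closed under Cons.

Let cl(X) be the closure of X under adding the head of any ED instance whose body is entailed. Then X extends to a censor iff cl(X) ⊆ Cons(𝒜) [Cima et al., 2024, Lemma 2].

**Secrets.** A BCQ is *released* if it belongs to every optimal censor. For BCQs this coincides with both IC- and SC-entailment. A *secret* is a member of Cons(𝒜) that is not released. The released queries form a compliant set closed under Cons.

Let L be the maximum of 2 and the sizes of the bodies and heads in 𝒫. A query is *short* if it has at most L atoms. Compliance of a consistent set depends only on its short consequences.

**Lemma 1.** *Every secret has a short connected subset that is a secret.*

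*Proof.* Let 𝒞 be an optimal censor omitting the secret q. Suppose that 𝒞 contains all short subsets of q. By locality, 𝒞 ∪ {q} has the same short consequences as 𝒞, so it is a larger censor, a contradiction. Hence some short subset of q lies outside 𝒞, and so does one of its components. ∎

A secret is *exposed* if every tree that maps to it is released. By Lemma 1, it suffices to check short trees.

**Covers.** The following is our main object.

**Definition 1.** A *cover* of ℰ is an ABox ℬ, consistent with 𝒯, such that Cons(ℬ) is the set of released queries. Let cov(ℰ) be the least size of a cover, or ∞ if there is none. For fixed 𝒯 and 𝒫, let size(n) be the supremum of cov(⟨𝒯,𝒜,𝒫⟩) over |𝒜| ≤ n.

A compliant ABox releases all its consequences. So the covers of ℰ are exactly the compliant ABoxes that IC-entail the same unions of BCQs as 𝒜.

**Forks.** A *rooted query* is a finite set of atoms with a distinguished variable z, which need not occur. We write p ⊕ p′ for the union after renaming apart all variables except z. When a rooted query is read as a BCQ, z is existentially quantified. The empty query counts as released.

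**Definition 2.** An *m-fork* in ℰ consists of rooted queries pᵢ⁰, pᵢ¹, for 1 ≤ i ≤ m, such that:

1. the ⊕ of all 2m queries belongs to Cons(𝒜);
2. each tᵢ = pᵢ⁰ ⊕ pᵢ¹ is a short secret;
3. every *transversal*, that is, the ⊕ of one query from each pair, is released.

The largest such m is denoted by φ(ℰ).

This number is finite, since no pair can be repeated. For policies built from link, forks have a simple form.

**Lemma 2.** *Let 𝒯 = ∅, and let every component of every body instance be a single atom or of the form link(a,b). If ℰ has an m-fork, there are constants aᵢ, bᵢ (1 ≤ i ≤ m) such that link(aᵢ,bᵢ) is a secret and link(aᵢ,bⱼ) is released for i ≠ j.*

*Proof.* Let 𝒞 be an optimal censor omitting tᵢ. Since 𝒞 ∪ {tᵢ} is not compliant, it entails a component β ∉ 𝒞 of some body instance. Each single atom of tᵢ is released. Hence β is some link(aᵢ,bᵢ), and its match sends its variable to a variable of tᵢ. Both halves of tᵢ are released, so the two matched atoms lie in different halves, and that variable is z. For i ≠ j, some transversal then contains pat(z,aᵢ) and doc(z,bⱼ). ∎

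**Example 1.** Let 𝒯 = ∅. Under δ₁ no link(a,b) is released, so φ ≤ 1 by Lemma 2.

Under δ₂, take a null ν and the facts pat(ν,aᵢ), doc(ν,bᵢ) and consent(aᵢ,bⱼ), for distinct i,j ≤ m. No censor contains link(aᵢ,bᵢ). The pairs pat(z,aᵢ), doc(z,bᵢ) form an m-fork, because any censor remains a censor when we add a transversal and all the consent facts.

Under δ₃, take pat(ν,ν′) and doc(ν,ν′) for two nulls. The secret ∃x link(x,x) is exposed, since any tree that maps to it can be added to any censor.

## 4 Confidentiality preservation

Exposed secrets and forks are obstructions to small covers for every DL-Lite_R TBox. Below, c denotes constants depending only on 𝒯 and 𝒫.

**Proposition 1.** *If ℰ has an exposed secret, it has no cover.*

**Proposition 2.** *Fix an m-fork in ℰ. An ABox ℬ that is consistent with 𝒯 and entails no tᵢ entails at most c|ℬ| of the 2^m transversals. For 𝒯 = ∅, the bound is the number of terms of ℬ.*

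Proposition 2 gives the test from the introduction. Ask t₁,…,t_m, expecting "no", and one uniformly random transversal, expecting "yes". The real ABox always passes. A compliant ℬ passes with probability at most c|ℬ|/2^m. The figures in the introduction come from Example 1 with m = 100.

We now show that plain TBoxes admit no other obstruction. The first step removes the TBox.

**Lemma 3.** *Let 𝒯 be plain. There is a depth d, depending only on 𝒯 and 𝒫, with the following property. If 𝒜\* is the restriction of can(𝒜) to depth at most d, then every released query follows from 𝒯 and a released query that maps to 𝒜\*.*

Note that |𝒜\*| = O(|𝒜|). For each term e of 𝒜\*, let V_e be the set of short rooted queries that map to 𝒜\* with z ↦ e. It has polynomial size. Call τ ⊆ V_e *independent* if ⊕τ is released. By Lemma 1, every minimal dependent set has at most L elements.

**Lemma 4.** *Let 𝒯 be plain and let ℰ have no exposed secret. Then ℰ has a cover whose nulls are among the pairs (e,τ), where τ is a maximal independent subset of V_e. It is computable in polynomial time from these pairs, 𝒜\*, and the short released queries.*

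It remains to count maximal independent sets. An *independence system of rank L* is a nonempty downward-closed family of sets whose minimal non-members have at most L elements. A *fork* in it is a list of pairs of sets such that the union of each pair is dependent, while every union of one set from each pair is independent.

The next lemma is essentially Yolov's [2018] theorem on clutters without large matching minors. The appendix proves it in the form we need.

**Lemma 5.** *Fix L. An independence system of rank L on N ≥ 2 elements, whose forks have at most m pairs, has N^O(m+1) maximal independent sets. They can be listed in time N^O(m+1), given the minimal dependent sets.*

**Theorem 1.** *Let 𝒯 be plain. Then ℰ has a cover iff it has no exposed secret. In that case, if |𝒜| ≤ n and n ≥ 2,*

(2^φ(ℰ) − 1)/c ≤ cov(ℰ) ≤ min{ n^(c(φ(ℰ)+1)), 2^(n^c) }.

*Proof.* The equivalence follows from Proposition 1 and Lemma 4, and the lower bound from Proposition 2. The second upper bound holds because each V_e has polynomial size.

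For the first upper bound, take a fork of the independence system on V_e and apply ⊕ to each of its sets. By Lemma 1, we can delete atoms so that each pair yields a short secret. The result is a fork in ℰ, since all its queries map to 𝒜\* with z ↦ e. So Lemma 5 applies with m = φ(ℰ). ∎

Plainness cannot be dropped. Let 𝒯 = {A ⊑ ∃R, ∃R⁻ ⊑ A, R ⊑ S}, 𝒜 = {A(a)}, and 𝒫 = {K∃x A(x) → K⊥}. The secrets are the consequences that mention A or R, and none is exposed. A cover would consist of finitely many S-atoms, with arbitrarily long directed walks and no directed cycle. This is impossible.

## 5 Algorithms and complexity results

We now fix 𝒯 and 𝒫 and let the ABox vary.

### 5.1 Arbitrary policies

A *forest policy* is one in which every component of every body instance is a tree. Cycles through universally quantified variables are thus allowed, and heads are unrestricted. Two policies are *𝒯-equivalent* if they have the same compliant sets.

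The following algorithm tests whether the tree-shaped information in each body already triggers all that the ED requires.

**Algorithm Forest-Test(𝒯,𝒫).** For each ED of 𝒫 whose body is not ⊥:

1. Instantiate it with distinct fresh constants c̄, obtaining a body b and a head h.
2. Let u be the conjunction of all short trees that map to b.
3. Let v be the conjunction of cl({u}), or ⊥ if that set is inconsistent with 𝒯.
4. If 𝒯 ∪ {v,b} does not entail h, return false.

If no ED fails, return true.

**Lemma 6.** *For every DL-Lite_R TBox 𝒯 and policy 𝒫, the following are equivalent:*

1. *no instance ⟨𝒯,𝒜,𝒫⟩ has an exposed secret;*
2. *Forest-Test(𝒯,𝒫) returns true;*
3. *𝒫 is 𝒯-equivalent to a forest policy.*

**Theorem 2.** *For plain 𝒯, all instances ⟨𝒯,𝒜,𝒫⟩ have a cover iff 𝒫 is 𝒯-equivalent to a forest policy. Deciding this from 𝒯 and 𝒫 is ExpTime-complete, even for 𝒯 = ∅.*

*Proof.* The equivalence follows from Theorem 1 and Lemma 6. Forest-Test considers exponentially many short trees, and exponentially many head instances over c̄ and the constants of 𝒫. Each entailment test concerns a short query over exponentially many atoms, so it takes exponential time.

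For hardness, we reduce from deciding whether a Datalog program derives a ground goal g, which is ExpTime-complete [Dantsin et al., 2001]. We may assume that all arities are positive. Encode each atom R(x₁,…,x_r) as ∃z ⋀ᵢ Rᵢ(z,xᵢ), and each rule as an ED. With a fresh role J, add K∃x,y J(x,y) → Kf for each encoded fact f. Finally, add K∃x J(x,x) → Kg.

All EDs but the last have forest bodies, and they pass the test because u entails b. For the last one, v consists of u and the encodings of the derivable atoms. So it passes iff g is derivable. ∎

We turn to the size of covers. Let M be a deterministic Turing machine with one right-infinite tape, run forever from the blank tape, and with some states distinguished. Let Z be the set of times at which M is in a distinguished state, and let f(N) = |Z ∩ [0,N]|.

The *path of length N* consists of First(0) and Next(i,i+1) for i < N. There is a Datalog program Π_M, with predicates of arity at most two, that derives Bad(i) on this path exactly for the i ≤ N outside Z. It is the usual tableau simulation. An atom Cell_γ(i,j), for j ≤ i, records the content of cell j at time i, including the state if the head is there. Cells beyond the diagonal are blank.

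The forest policy 𝒫_M has the following EDs, where K and universal quantifiers are omitted:

- (1) link(x,y) ∧ On(x) → E(x,y)
- (2a) On(x) ∧ On(x′) → D(x,x′)
- (2b) On(x) ∧ E(x′,y) → D(x,x′)
- (3a) E(x,y) ∧ D(x,y) → S(y)
- (3b) S(y) ∧ Next(y′,y) → S(y′)
- (3c) S(y) ∧ First(y) ∧ On(x) → ⊥

It also has the following rules, each with the sentence ρ = ∃z,z′ pat(z,z′) added to its body:

- (4) E(x,y′) ∧ E(x′,y) → E(x,y)
- (5a) D(x,y) ∧ D(y,w) → D(x,w)
- (5b) First(x) ∧ First(y) → D(x,y)
- (5c) D(x,y) ∧ Next(x,x′) ∧ Next(y,y′) → D(x′,y′)
- (6) the rules of Π_M, and E(x,y) ∧ Bad(y) → ⊥

The intention is that a link is secret only if it starts a walk back to First. The difficulty is that an ABox can create a secret simply by lacking a required head. Rule (4) prevents this inside a fork. It lets a censor without On facts replay the derivation from the links of *other* pairs, which forces every intermediate head to be present in the ABox.

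**Lemma 7.** *Let 𝒯 = ∅ and 𝒫 = 𝒫_M. For each N ≥ 1, some ABox of size O(N²) has an f(N)-fork. Every ABox of size n has φ ≤ max{1, f(n)}.*

**Theorem 3.** *For forest policies and 𝒯 = ∅, it is undecidable whether size(n) is polynomially bounded. Moreover, some such policy satisfies*

2^Ω(log² n) ≤ size(n) ≤ 2^O(log³ n).

*Proof.* We combine Theorem 1 with Lemmas 6 and 7. Let the only distinguished state be a halting state, in which M stays forever. If M never reaches it, then f = 0 and size(n) is polynomial. Otherwise f(N) = N − O(1), so size(n) ≥ 2^Ω(√n).

For the second claim, let M run a binary counter. Whenever the counter grows to j bits, M sweeps it once in distinguished states. Then f(N) = Θ(log² N). ∎

### 5.2 Acyclic policies

Draw an edge from each body predicate to each head predicate of every ED, and from the left to the right predicate of every positive inclusion of 𝒯. The policy is *acyclic for 𝒯* if no cycle uses an ED edge.

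For such policies, a secret always has a bounded explanation: a BCQ that belongs to some censor, but to no censor containing the secret. Its length is bounded by a number computable from 𝒫 [Cima et al., 2024, Lemma 7]. This lets us move any fork into a small ABox, and reason about forks through Ramsey's theorem.

**Lemma 8.** *Let 𝒯 be a DL-Lite_R TBox and let 𝒫 be acyclic for 𝒯. If some ABox has an m-fork, with m ≥ 2, then so does an ABox of size at most m^c. It is decidable from 𝒯 and 𝒫 whether φ is bounded over all ABoxes.*

**Theorem 4.** *Let 𝒯 be plain and let 𝒫 be acyclic for 𝒯. Exactly one of the following holds, and it is decidable which:*

1. *some ABox has no cover;*
2. *every ABox has a cover, and size(n) = 2^(n^Θ(1));*
3. *a cover can be computed from every ABox in polynomial time.*

*Proof.* Theorem 2 decides whether case 1 holds. Suppose it does not, and use Lemma 8 to decide whether φ is bounded. If it is unbounded, Lemma 8 and Theorem 1 give case 2.

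Suppose that φ is bounded. The short secrets can be computed in polynomial time by trying all bounded explanations. They determine the minimal dependent subsets of each V_e. Lemma 5 lists the maximal independent sets in polynomial time, and Lemma 4 builds the cover. ∎

By Example 1, the three cases are realized by δ₃, δ₂ and δ₁, respectively.

## 6 Conclusions

For plain TBoxes, a designer can decide before seeing any data whether an acyclic policy can be enforced by publishing one ABox of polynomial size. If so, that ABox can be computed efficiently and queried with no further censoring. Recursion in the policy leaves the existence of covers decidable, but destroys both the size dichotomy and its decidability.

We leave open the classification for TBoxes that are not plain. We also leave open the exact complexity of separating cases 2 and 3 of Theorem 4, for which our procedure relies on Ramsey bounds.

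## Appendix

### Auxiliary notions and results

We use three published results.

- **Finite controllability** [Rosati, 2011]. A union of BCQs that does not follow from a finite database and a set of inclusion dependencies is false in some finite model of them.
- **Sparse incomparability** [Feder and Vardi, 1998; Kun, 2013]. If Q and M are finite relational structures and Q does not map to M, then for every L there is a finite Q′ of girth greater than L that maps to Q but not to M. Loops and parallel edges count as cycles.
- **Ramsey's theorem on universal sentences** [Ramsey, 1930]. It is decidable whether a universal relational first-order sentence has arbitrarily large finite models.

**Proposition 3.** *Every ABox ℬ consistent with 𝒯 is contained in a model of 𝒯 that has at most c|ℬ| atoms and satisfies no short BCQ outside Cons(ℬ).*

*Proof.* Positive inclusions are inclusion dependencies. For each atom α of ℬ, treat its terms as constants. Apply finite controllability to the union of the short BCQs over these constants that α does not entail. This gives a finite model M_α of α and the positive inclusions. Its size is bounded, since there are finitely many atoms up to renaming.

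Take the union of the M_α, keeping their additional elements distinct. It satisfies the positive inclusions, since each has a single premise. Every short subset maps to can(ℬ), because its parts in the various M_α do so while fixing the terms of ℬ. Since L ≥ 2, the disjointness axioms hold as well. ∎

**Proposition 4.** *Let X be a set of BCQs consistent with 𝒯. Every tree t ∈ Cons(X) follows from 𝒯 and trees of size at most |t|, each mapping to a member of X.*

*Proof.* This is the standard unraveling argument. Replace each component of each multigraph by its universal covering tree. Copy to each vertex the atoms with a single variable occurrence, and keep the ground atoms. Call the union W.

Under the projection from W to X, every atom at the image of a term lifts to an atom at that term. So a term and its image belong to the same basic concepts, and the projection extends to can(W) → can(X) with the same lifting property. A match of t now lifts atom by atom. By locality, t follows from at most |t| atoms of W, whose components are the required trees. ∎

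### Proofs of propositions and lemmas

**Proof of Proposition 1.** By Lemma 1 there is a short connected exposed secret q, and it is not a ground atom. Suppose that ℬ is a cover, and let M be its model from Proposition 3. Then q does not map to M.

Read atoms R(x,a) and R(a,x) as unary predicates of x, and apply sparse incomparability. We obtain a BCQ q′ of girth greater than L that maps to q but not to M. Its short connected subsets are trees mapping to q, so they are released. By Lemma 1, q′ is released. But ℬ does not entail it, a contradiction. ∎

**Proof of Proposition 2.** Let M be the model of ℬ from Proposition 3, or ℬ itself if 𝒯 = ∅. Choose a match in M for each entailed transversal. If two transversals that differ at i send z to the same element, then tᵢ maps to M. Since tᵢ is short, ℬ then entails it. So the images of z are pairwise distinct. ∎

**Proof of Lemma 3.** Let r be the number of generating roles, let d = r + L + 2, and let H = can(𝒜). Take a released q and a homomorphism g: q → H.

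Call a role R *hidden* if ∃x,y R(x,y) is not released. The query q mentions no hidden role. By plainness, g uses no edge (e,eR) with R hidden. Removing these edges splits H into a part containing the terms of 𝒜 and parts rooted at elements eR. The latter contain no constants and depend only on R. Every generating role that occurs on a tree edge of H does so at depth at most r. So we may assume that g uses only the first part and parts rooted at depth at most r.

Let v be an element of depth r+1 in a used part. Its incoming role R is not hidden. The subtree H_v maps to can({R(x,y)}), so every query that maps to H_v is released.

Call an element *deep* if its depth exceeds r+L. Form q′ from q by identifying variables that have the same deep image. Also add the path from each such image up to its ancestor of depth r+L+1, using one variable per deep element. Then q → q′ → H. A short connected subset of q′ either has no deep variable and is a subset of q, or maps to some H_v as above. So q′ is released by Lemma 1.

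Let q″ consist of the atoms of q′ whose images lie in 𝒜\*. It is released. Every remaining atom lies below an element of depth d whose incoming edge is in q″, and 𝒯 regenerates that subtree. Hence 𝒯 and q″ entail q′, and so they entail q. ∎

**Proof of Lemma 4.** Each term b of the ABox ℬ that we construct has an *origin* e_b and a *type* τ_b. For a null (e,τ), these are e and τ. For a constant a of 𝒜\*, they are a and {s ∈ V_a : s[z↦a] is released}. Every type consists of released queries and contains the empty query. It is also closed under ⊕ whenever the result is short. For nulls, the last two facts follow from maximality.

Put A(b) in ℬ if {A(z)} ∈ τ_b. Put R(b,b′) in ℬ if R(e_b,e_b′) ∈ 𝒜\* and the following hold:

- for every s ∈ τ_b′ with |s| < L, the query {R(z,y)} ∪ s[z↦y], with y fresh, belongs to τ_b;
- if b′ is a constant, then {R(z,b′)} ∈ τ_b;
- the same two conditions hold with b, b′ exchanged and R inverted.

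These conditions can be checked in polynomial time.

*ℬ is released.* It maps to 𝒜\* by origins, and its ground atoms are released. We claim that a short tree s containing z belongs to τ_b whenever it maps to ℬ with z ↦ b. We use induction on |s|.

- If z occurs in several atoms, s is the ⊕ of two smaller trees, and closure under ⊕ applies.
- If z occurs in one atom, which has no other variable, s is that atom, and the definition of ℬ applies.
- Otherwise remove the unique atom at z. The rest is empty or a smaller tree rooted at the neighboring variable. Apply induction and the condition on role atoms.

Thus all short trees mapping to ℬ are released. As no secret is exposed, ℬ is released.

*ℬ entails every released query.* Let I be the union, with variables renamed apart, of all released queries that map to 𝒜\*. Fix g: I → 𝒜\*. All finite subsets of I are released. For a term x, let τ(x) be the set of short rooted queries that map to I with z ↦ x. This is an independent subset of V_g(x).

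Suppose that x is a variable, s ∈ V_g(x), and τ(x) ∪ {s} is independent. Attach a fresh copy of s at x and extend g. A short subset of the enlarged I consists of an old part and a part of s. The old part, rooted at x, belongs to τ(x). So the subset is released, and by Lemma 1 all finite subsets remain released.

Process all pairs (x,s), including those with new variables, in a fair countable sequence. In the limit, τ(x) is maximal independent for every variable x. For constants a we have τ(a) = τ_a, by the initial choice of I and the invariant. Hence x ↦ (g(x),τ(x)) is a homomorphism I → ℬ. Lemma 3 finishes the proof. ∎

**Proof of Lemma 5.** Call a list of pairs a *weak fork* if every union of one set from each pair is independent, and the union of each pair becomes dependent after adding a suitable choice of one set from every other pair. We first show that, if weak forks have at most k pairs, there are at most (1+N^L)^k maximal independent sets.

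Fix an element v and a maximal independent set τ. If τ∖{v} is maximal in the system with v deleted, it determines τ.

Otherwise v ∈ τ, and (τ∖{v}) ∪ {u} is independent for some u ∉ τ. A minimal dependent set S ⊆ τ ∪ {u} must contain both u and v. On the elements outside S, call X independent if both X ∪ (S∖{u}) and X ∪ (S∖{v}) are independent in the original system. This derived system has rank L, and τ∖S is maximal in it. Together with S and u, this set determines τ.

Appending the pair (S∖{u}, S∖{v}) to a weak fork of the derived system gives a weak fork of the original one. So the derived system has parameter at most k−1, and this second case cannot occur when k = 0.

There are at most N^(L−1) choices of (S,u) for each v. Deleting the elements one at a time, we see that the maximum count g_k satisfies g₀ = 1 and g_k ≤ 1 + N^L·g_(k−1). This proves the bound. The same recursion lists the sets in time N^O(k+1), discarding candidates that are not maximal independent.

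It remains to show k ≤ 3^(L+1)·m. In a weak fork with k pairs, choose for each i a dependent witness with at most L elements. Its part Hᵢ outside the i-th pair lies in specified halves of at most L other pairs.

Independently label each pair "free", "first half" or "second half", uniformly at random. Keep i if it is free and these other pairs are labeled with the specified halves. This has probability at least 3^(−L−1), so some labeling keeps at least k/3^(L+1) indices. For each kept i, add Hᵢ to both halves. The union of each new pair is dependent. Every new choice of halves is contained in an old one, so it is independent. The kept pairs therefore form a fork. ∎

**Proof of Lemma 6.**

*(3) ⇒ (1).* Equivalent policies have the same censors, so let 𝒫 be a forest policy. Let q ∈ Cons(𝒜) be such that all trees mapping to it are released, and let 𝒞 be an optimal censor. By Proposition 4, 𝒞 ∪ {q} entails the same trees as 𝒞, and hence the same body instances. So it is a censor, and q ∈ 𝒞.

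*(2) ⇒ (3).* For each ED, replace c̄ by variables x̄ in u and v, and form ∀x̄ (Ku → Kv). These EDs constitute a forest policy 𝒫′.

Entailment is preserved when arbitrary constants are substituted for c̄. So the derivation of v from u can be replayed for each instance, and every 𝒫-compliant set is 𝒫′-compliant. Conversely, suppose that a 𝒫′-compliant set entails an instance of b. It then entails the corresponding instances of u and v, and by the test also that of h.

*(1) ⇒ (2).* Suppose that the test fails for b, h and v. Then {v,b} is consistent with 𝒯. Let Σ be the finite set of short BCQs over c̄ and the constants of 𝒫. By a *theory* we mean Cons(W) for a consistent W ⊆ Σ.

The theory X₀ = Cons({v}) is compliant, while Y₀ = Cons({v,b}) is not. By Proposition 4 and the choice of u, they contain the same short trees. Choose a maximal compliant theory X with X₀ ⊆ X ⊆ Y₀. Then choose a minimal theory Y with X ⊊ Y ⊆ Y₀. The theory Y is not compliant.

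Choose F ∈ (Y∖X) ∩ Σ with the fewest variables and, subject to this, the fewest atoms. It is connected. All short trees mapping to F lie in X.

We claim that every short G ∈ Y∖X entails F under 𝒯. By minimality of Y, the set X ∪ {G} entails F. So F maps to the union of can(X) and can(G), with nulls renamed apart, which is a universal model of X ∪ {G}. Suppose that a variable is sent to a constant. Substituting that constant gives a member of Y ∩ Σ with fewer variables. It belongs to X and entails F, a contradiction. Hence the connected query F maps entirely into one of the two models. Since F ∉ X, that model is can(G), proving the claim.

Let 𝒜 be an ABox with Cons(𝒜) = Y. An optimal censor extending X omits F, since otherwise it would equal Y. So F is a secret.

Now let 𝒞 be any optimal censor. If it contains a short query outside X, it contains F by the claim. Otherwise, by locality, 𝒞 ∪ X has the same short consequences as X. It is then a censor, so X ⊆ 𝒞. In both cases 𝒞 contains every short tree mapping to F. Thus F is exposed. ∎

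**Proof of Lemma 7.** In this proof, "fact" means ground atom.

*Large forks.* Let Z_N = Z ∩ [0,N]. The ABox consists of:

- the path of length N and all facts that Π_M derives on it;
- D(i,i) and S(i) for i ≤ N;
- pat(ν,i), doc(ν,i), On(i) and E(i,j) for i,j ∈ Z_N, where ν is a null.

We show that the pairs pat(z,i), doc(z,i), for i ∈ Z_N, form a fork. The path together with On(i) and D(i,i) is a censor. Adding link(i,i) derives E(i,i), then S(i),…,S(0), and finally ⊥. So link(i,i) is a secret.

Let q be a transversal and 𝒞 an optimal censor. If 𝒞 has no On fact, we can add the whole ABox except its On facts and retain compliance. Hence q ∈ 𝒞.

Otherwise, by (2a) and (2b), 𝒞 has exactly one fact On(i), contains D(i,i), and has only E-facts with first argument i. Add q, all D-facts, all facts derived by Π_M, and E(i,j) for j ∈ Z_N∖{i}. Rule (1) holds because q does not entail link(i,i). No new body of (3a)–(3c) is entailed. Rule (4) holds because all E-facts have the same first argument, and the remaining rules are immediate. Again q ∈ 𝒞.

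*Upper bound.* Let 𝒜 have size n and an m-fork with m ≥ 2. Take aᵢ, bᵢ from Lemma 2. Then ρ is released.

The facts of 𝒜 satisfy rules (4)–(6). Indeed, take a ground body of one of these rules, without ρ, that is contained in 𝒜. It triggers no ED, so it extends to an optimal censor. That censor contains ρ, and hence the head.

For each i, choose an optimal censor 𝒞ᵢ omitting link(aᵢ,bᵢ). It contains On(aᵢ), since otherwise this link could be added. So it contains D(aᵢ,aᵢ), and E(aᵢ,bⱼ) for all j ≠ i.

Fix i and some j ≠ i. Let X be the set of first arguments of E-facts in 𝒞ᵢ. Add to 𝒞ᵢ the query link(aᵢ,bᵢ) and the facts E(x,bᵢ) for x ∈ X. These facts lie in 𝒜 by (4), since E(aⱼ,bᵢ) does. The enlarged set satisfies every ED except possibly (3a). By optimality it violates (3a), so D(x,bᵢ) ∈ 𝒞ᵢ for some x ∈ X. Rules (2b) and (5a) then give D(aᵢ,bᵢ) ∈ 𝒞ᵢ.

Next consider E(aᵢ,bⱼ), E(aⱼ,bᵢ), D(aᵢ,bᵢ) and all Next-facts of 𝒜. Since a link cannot be both secret and released, aᵢ ≠ aⱼ and bᵢ ≠ bⱼ. So this set triggers no ED. An optimal censor extending it contains ρ, hence E(aᵢ,bᵢ). It therefore contains S(y) for every y from which bᵢ is reachable along Next-facts. All these S-facts thus lie in 𝒜.

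Add them to the enlargement of 𝒞ᵢ. Only (3c) can now fail, and by optimality it does. So there is a path from a First-fact to bᵢ. Let dᵢ ≤ n be the length of a shortest one. Since E(aⱼ,bᵢ) ∈ 𝒜, rules (6) give dᵢ ∈ Z.

Finally, suppose that dᵢ = dⱼ for some i ≠ j. Rules (5b) and (5c) give D(bᵢ,bⱼ) ∈ 𝒜, and (5a) gives D(aᵢ,bⱼ) ∈ 𝒜. The facts On(aᵢ), D(aᵢ,aᵢ) and D(aᵢ,bⱼ), together with all First- and Next-facts, form a censor. Adding link(aᵢ,bⱼ) derives ⊥, although that link is released. So the dᵢ are distinct, and m ≤ f(n). ∎

**Proof of Lemma 8.** By locality, replacing a bounded explanation by the set of its short subsets does not change the heads derived. Let λ be the resulting computable bound on the number of subsets. Given a set Θ of short BCQs, a *Θ-clash* for a short q is a set R of at most λ short BCQs such that

cl(R) ⊆ Θ and cl(R ∪ {q}) ⊈ Θ.

If Θ is the set of short consequences of an ABox, then q ∈ Θ is a secret iff it has a Θ-clash. Whether R is a clash depends only on the members of Θ over the constants of R, q and 𝒫. This is because a consistent closure introduces no other constants.

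An *m-pattern* has the following data:

- rooted queries pᵢ⁰, pᵢ¹ with tᵢ = pᵢ⁰ ⊕ pᵢ¹ short, and a set Rᵢ of at most λ short BCQs, for each i ≤ m;
- for each i, a tuple of constants that includes those of tᵢ, Rᵢ and 𝒫, and whose length is a fixed number computable from 𝒫;
- a set Θ of short BCQs over the constants in these tuples.

With G = t₁ ⊕ … ⊕ t_m, we require that:

- (a) Θ ∪ {G} is consistent with 𝒯, and all its short consequences lie in Θ;
- (b) each Rᵢ is a Θ-clash for tᵢ;
- (c) no short subset of a transversal has a Θ-clash.

An m-fork gives an m-pattern. Choose clashes Rᵢ and suitable tuples, and let Θ consist of the short consequences of the ABox over their constants. Conditions (a) and (b) are immediate. Condition (c) holds because a Θ-clash would also be a clash in the original instance.

Conversely, given an m-pattern, take the conjunction of G and Θ as an ABox. It has O(m) constants and size m^O(1). By (a), its short consequences are exactly Θ. By (b), each tᵢ is a secret. By (c) and Lemma 1, every transversal is released. This proves the first claim.

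For decidability, encode a pattern as a relational structure on {1,…,m}. Unary relations give the shapes of pᵢ⁰, pᵢ¹ and Rᵢ in terms of the positions of the i-th tuple, and the positions of the constants of 𝒫. Binary relations record which positions of two tuples hold the same constant. For each shape of short BCQ, a relation of arity at most 2L records membership in Θ. The signature is finite, and well-formedness of the encoding is a universal condition.

Conditions (a)–(c) are preserved when we keep a nonempty set of indices and restrict Θ to their constants. Moreover, any violation persists in a restriction to a computably bounded number of indices. For (a), this follows from locality. For (b) and (c), it holds because a clash and its target mention boundedly many constants, and a short subset of a transversal meets at most L pairs.

We can therefore list the finitely many minimal violating structures and forbid them by a universal sentence. Its models of size m are exactly the encodings of m-patterns. Ramsey's theorem decides whether these models are arbitrarily large, that is, whether φ is unbounded. ∎
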